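\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defn}{Definition}[section]
\newtheorem{thm}[defn]{Theorem}
\newtheorem{cor}[defn]{Corollary}

\numberwithin{equation}{section}

\title[A short proof of Watanabe's concentration theorem]
{A short proof of concentration of measure under approximated
Brunn--Minkowski inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Watanabe bounded the concentration function by $2e^{-(n-1)r^2/\pi^2}$
under an approximated Brunn--Minkowski inequality
of dimension $n>1$ and Ricci curvature $\ge n-1$.
Under the same hypothesis we give a simpler proof,
which yields the smaller bound $e^{-(n-1)r^2/8}$.
\end{abstract}

\maketitle

\section{Introduction}

\noindent
Throughout, a \textit{metric measure space} $(X,d,\mu)$ consists of
a complete separable metric space and a fully supported Borel probability measure.
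For $A\subset X$ and $r>0$, write $A_r=\{x\in X\mid d(x,A)<r\}$.
The \textit{concentration function} is
$$\alpha_{(X,d,\mu)}(r)
=\sup\{\mu(X\setminus A_r)\mid A\subset X\text{ Borel},\ \mu(A)\ge 1/2\}.$$

On a closed $n$-dimensional Riemannian manifold with Ricci curvature at least $n-1$
and normalized volume, this function is at most $e^{-(n-1)r^2/2}$,
by the L\'evy--Gromov inequality; see \cite{Le}.
Watanabe \cite[Theorem 1.1]{W} obtained the Gaussian bound $2e^{-(n-1)r^2/\pi^2}$
from a hypothesis that discrete spaces can also satisfy.
This hypothesis, $\epsilon$-$\mathrm{BM}(n-1,n)$, is a positively curved form of
Bonnefont's approximated Brunn--Minkowski inequality \cite{B};
we recall it in Section 2.
Since $8<\pi^2$, Watanabe's theorem is contained in the following.

\begin{thm}\label{main}
Suppose that $(X,d,\mu)$ is a metric measure space with
$\epsilon$-$\mathrm{BM}(n-1,n)$, where $\epsilon\ge 0$ and $1<n<\infty$. Then
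$$\alpha_{(X,d,\mu)}(r)\le e^{-(n-1)r^2/8}\qquad\text{for all }r>0.$$
\end{thm}

As in \cite{W}, which has the only earlier proof we know,
we apply the hypothesis to the midpoints between $A$ and $B=X\setminus A_r$.
This use of midpoints goes back to Arias-de-Reyna, Ball, and Villa \cite{ABV}.
The simplification is in the rest of the argument.
Watanabe first proves a Bonnet--Myers lemma in order to restrict $r$ to $(0,\pi)$.
He then uses the monotonicity of the distortion coefficient,
the arithmetic-geometric mean inequality,
a quadratic bound for the cosine, and $1-x\le e^{-x}$.
We replace these five steps by two observations.
First, the coefficient has an exponential lower bound valid at \emph{every} distance.
Second, $\mu(B)\le\mu(A)$, so both terms of the inequality
can be estimated by $\mu(B)$.
The tools are classical: the estimate $\cos u\le e^{-u^2/2}$ for $|u|\le\pi/2$,
and the weakening of a Brunn--Minkowski inequality from a mean to a minimum
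(see \cite{Ga}).

The proof opens Section 3 and quotes no other result.
After it we show that, for $\epsilon>0$,
no larger constant can replace $1/8$ in Theorem~\ref{main} for all $n$.
We also obtain a bound for the discretizations defined in Section 4.

\begin{cor}\label{discretized}
Suppose that a metric measure space $(X,d,\mu)$ satisfies
the curvature-dimension condition $\mathrm{CD}(n-1,n)$ of \cite{S}, where $1<n<\infty$.
Then each discretization $(X_h,d,\mu_h)$ at scale $h>0$ satisfies
$$\alpha_{(X_h,d,\mu_h)}(r)\le e^{-(n-1)(r-2h)^2/8}\qquad\text{for all }r>2h.$$
\end{cor}

The corresponding statement in \cite{W} has no shift in $r$.
An example in Section 4 shows that some such correction is needed.

\section{The approximated Brunn--Minkowski inequality}

\noindent
Fix $\epsilon\ge0$ and $1<n<\infty$.
For $0<t<1$ and nonempty Borel sets $A_0,A_1\subset X$,
let $I_t^\epsilon(A_0,A_1)$ consist of those $x\in X$ for which
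some pair $(x_0,x_1)\in A_0\times A_1$ satisfies
$$|d(x_0,x)-t\,d(x_0,x_1)|\le\epsilon,\qquad
|d(x,x_1)-(1-t)\,d(x_0,x_1)|\le\epsilon.$$
The \textit{distortion coefficients} are
$$\beta_t(s)=
\begin{cases}
1, & s=0,\\[2pt]
\Big(\dfrac{\sin ts}{t\sin s}\Big)^{(n-1)/n}, & 0<s<\pi,\\[6pt]
+\infty, & s\ge\pi,
\end{cases}$$
and $\beta_t(A_0,A_1)$ denotes the infimum of $\beta_t(d(x_0,x_1))$
over $A_0\times A_1$.

\begin{defn}[{\cite[Definition 2.1]{W}}]\upshape
The condition $\epsilon$-$\mathrm{BM}(n-1,n)$ requires that,
for all $t$, $A_0$, and $A_1$ as above,
\begin{equation}\label{BM}
\begin{split}
\mu(I_t^\epsilon(A_0,A_1))^{1/n}\ge{}&(1-t)\,\beta_{1-t}(A_0,A_1)\,\mu(A_0)^{1/n}\\
&+t\,\beta_t(A_0,A_1)\,\mu(A_1)^{1/n}.
\end{split}
\end{equation}
\end{defn}

We shall use \eqref{BM} only for sets of positive measure,
so the product $\infty\cdot0$ never occurs.
For such sets, $\mathrm{CD}(n-1,n)$ implies \eqref{BM} with $\epsilon=0$
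\cite[Proposition 2.1]{S}.
This implication is needed only for Corollary~\ref{discretized}.

\section{Gaussian concentration}

\begin{proof}[Proof of Theorem~\ref{main}]
For every $s\ge0$,
\begin{equation}\label{coef}
\beta_{1/2}(s)\ge e^{(n-1)s^2/(8n)}.
\end{equation}
Indeed, the left side is infinite for $s\ge\pi$.
For $s<\pi$ it equals $(\cos\frac s2)^{-(n-1)/n}$, and
$-\log\cos\frac s2=\int_0^{s/2}\tan u\,du\ge\int_0^{s/2}u\,du=s^2/8$.

Take a Borel set $A$ with $\mu(A)\ge1/2$, and put $B=X\setminus A_r$.
We may assume $\mu(B)>0$.
Since $d(A,B)\ge r$ and $\mu(B)\le 1/2\le\mu(A)$,
inequalities \eqref{BM} with $t=1/2$ and \eqref{coef} give
$$1\ge\beta_{1/2}(A,B)\,\frac{\mu(A)^{1/n}+\mu(B)^{1/n}}{2}
\ge\Big(e^{(n-1)r^2/8}\,\mu(B)\Big)^{1/n}.$$
Hence $\mu(B)\le e^{-(n-1)r^2/8}$.
\end{proof}

Replacing $\mu(A)$ by $\mu(B)$ may look wasteful.
For $\epsilon>0$, however, it gives the best constant in a bound of this form.

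\begin{thm}\label{sharp}
Let $\epsilon>0$ and $c>1/8$.
For all sufficiently large $n$, there are
a two-point space $(X,d,\mu)$ with $\epsilon$-$\mathrm{BM}(n-1,n)$
and a number $r_n>0$ such that
$$\alpha_{(X,d,\mu)}(r_n)>e^{-c(n-1)r_n^2}.$$
One can take $r_n\to0$ as $n\to\infty$.
\end{thm}

\begin{proof}
Define $r_n\in(0,\pi)$ by $(\cos(r_n/2))^{n-1}=1/2$.
Then $r_n\to0$ and $(n-1)r_n^2\to8\log2$.
Let $X$ consist of two points of mass $1/2$ at distance $r_n$.
We have $\alpha_{(X,d,\mu)}(r_n)=1/2$, whereas
$e^{-c(n-1)r_n^2}\to2^{-8c}<1/2$.

It remains to check \eqref{BM} once $r_n\le\epsilon$.
In that case $I_t^\epsilon(A_0,A_1)=X$, so the left side is $1$.
If $A_0$ meets $A_1$, both coefficients are at most $1$, and \eqref{BM} holds.
Otherwise $A_0$ and $A_1$ are the two singletons,
and the right side is $2^{-1/n}(f(1-t)+f(t))$, where
$$f(t)=t\,\beta_t(r_n)=t^{1/n}\Big(\frac{\sin tr_n}{\sin r_n}\Big)^{1-1/n}.$$
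As a weighted geometric mean of positive concave functions, $f$ is concave on $(0,1)$.
The right side is therefore at most
$2^{-1/n}\cdot2f(1/2)=2^{-1/n}\beta_{1/2}(r_n)=1$.
\end{proof}

A larger constant is possible at the price of a prefactor:
the intermediate bound $2(\cos(r/2))^{2(n-1)}$, $0<r<\pi$, in Watanabe's proof
is at most $2e^{-(n-1)r^2/4}$.
In \cite[Theorem 3.2]{W} the bound $e^{-(1-\delta)nr^2/4}$ is stated
without a prefactor, for large $n$ and small $r$.
By Theorem~\ref{sharp}, a prefactor is needed there when $\epsilon>0$ and $\delta<1/2$.

\section{Discretization}

\noindent
We follow the construction in \cite[Section 3]{B}.
Partition $X$ into countably many Borel cells $C_i$,
each with a marked point $x_i\in C_i$ such that $d(x_i,x)<h$ for all $x\in C_i$.
The set $X_h$ of marked points, with the metric $d$
and the masses $\mu_h(\{x_i\})=\mu(C_i)$,
is a \textit{discretization at scale} $h$.

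\begin{proof}[Proof of Corollary~\ref{discretized}]
Given $S\subset X_h$ with $\mu_h(S)\ge1/2$,
let $A$ be the union of the cells marked by points of $S$, so that $\mu(A)\ge1/2$.
If $d(x_j,S)\ge r$, the triangle inequality shows that $C_j$ misses $A_{r-2h}$.
Thus
$$\alpha_{(X_h,d,\mu_h)}(r)\le\alpha_{(X,d,\mu)}(r-2h).$$
The space $X$ satisfies \eqref{BM} for sets of positive measure,
so the proof of Theorem~\ref{main} bounds the right side as claimed.
\end{proof}

To see that the shift cannot simply be dropped, fix $0<h<1$ and consider
the unit sphere $S^n$, $n\ge2$, with its geodesic distance and normalized volume.
It satisfies $\mathrm{CD}(n-1,n)$ \cite{S}.
Choose a compact countable set $P$ of points of latitude at least $h/2$
whose open $h$-balls cover the closed northern hemisphere,
and let $P'$ be its reflection in the equator.
Enumerate $X_h=P\cup P'$ and form cells by assigning each point of $S^n$
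to the first of its nearest points in $X_h$.
The open northern hemisphere is assigned to $P$ and the open southern one to $P'$,
so $\mu_h(P)=\mu_h(P')=1/2$.
As $d(P,P')\ge h$, we get $\alpha_{(X_h,d,\mu_h)}(h)=1/2$ in every dimension.
For large $n$ this exceeds the unshifted bound $2e^{-(n-1)h^2/\pi^2}$
of \cite[Corollary 1.2]{W}.
The main theorem of \cite{W} is not affected.

\end{document}
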